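# ROBUST OPTION MODELLING WITH MANY UNDERLYINGS AND AN UNCERTAIN MEAN

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study portfolios of stocks and options when log returns are Gaussian with known covariance, and their mean lies in a convex set of radius $\rho$, measured in standard deviations. For any nonnegative loss that is convex in the portfolio, we give a randomized algorithm that minimizes the worst case expected loss up to a relative error $\epsilon$ and an absolute error $\delta$. Its running time is a fixed polynomial in $1/\epsilon$ and the numbers of underlyings and options, times $(2M/\delta)^{O(1+\rho^4/\epsilon^2)}$. Here $M$ bounds the diameter of the feasible set and the root mean squares of the loss and its subgradient. Under the gap exponential time hypothesis, and for small $\epsilon$, this exponent is optimal up to a constant factor for finding the worst mean in a box. For ellipsoids of fixed radius and losses with bounded fourth moments, an error of $\epsilon$ standard deviations of the loss costs only $(2/\epsilon)^{O(1/\epsilon)}$ times a polynomial. We apply the results to benchmark tracking.

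*Mathematics Subject Classification.* 90C15, 90C17, 90C26, 91G10. JEL codes: C61, G11.

*Key words and phrases.* Robust Optimization, Stochastic Programming, Options, Approximation Schemes.

## 1. Introduction

Portfolio models in the tradition of Markowitz [Mar52] take expected returns as input, although these are hard to estimate. Robust optimization [BTN98] responds by judging a portfolio at the least favorable parameter in a confidence set. For stocks and bonds this leads to small conic programs, see Goldfarb and Iyengar [GI03].

Lutgens and Sturm [LS02] brought options into this framework; see also [LSK06]. Their return model is

$$\ln r=\nu+\varepsilon,\qquad \varepsilon\sim N(0,\Sigma). \tag{1}$$

They treat the noise by stochastic programming and the unknown mean by robust optimization. Their second order cone program leaves two difficulties. It lists the moneyness configurations of the options, whose number can be exponential in the number of underlyings. It also lets the mean change from one scenario to the next, whereas (1) has a single mean.

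Later work obtains tractability by restricting the payoffs or by changing the uncertainty set. Zymler et al. [ZRK11, ZKR13] treat long positions in options, or use quadratic approximations of the payoff. Distributionally robust models enlarge the Gaussian family to a nonparametric one [LL19, KSW24]. Closest to our question is the work of Thams et al. [TOS22], who keep the parametric family and maximize a second order expansion of the expected loss. At a given radius, their error cannot be reduced by further computation. We know of no earlier method that reaches a prescribed relative accuracy for general payoffs in time polynomial in the dimension.

Our main result, Theorem 2, is such a method. Let the mean range over a convex set of radius $\rho$, let the loss be nonnegative and convex in the portfolio, and let $M$ bound the scale of the problem as in (4) below. Then the robust problem can be solved with relative error $\epsilon$ and absolute error $\delta$ in time

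$$\mathrm{poly}(n,m,1/\epsilon)\cdot(2M/\delta)^{O(1+\rho^4/\epsilon^2)},$$

for $n$ underlyings and $m$ instruments. Ordinary Monte Carlo simulation at one known mean already takes of order $(M/\delta)^2$ samples. For fixed $\rho$ and $\epsilon$, robustness thus has a polynomial price. The options may be long or short, and written on single stocks or on baskets. The radius of a confidence ellipsoid is bounded as soon as there are as many observations as underlyings.

The worst mean is found by stochastic gradient ascent with restarts. General bounds for the global convergence of noisy gradient methods are exponential in the dimension [RRT17]. We show that with a suitable gradient estimator, a single run comes close to the *global* maximum with a probability that does not depend on the dimension. Under the gap exponential time hypothesis, the resulting exponent $\rho^4/\epsilon^2$ cannot be improved for boxes when $\epsilon$ is small (Theorem 5).

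A related literature maximizes polynomials and similar functions by enumerating a few leading eigendirections [FKKV05, SW11, DKK+21, BBK+24, BM26]. This gives an *additive* error of $\epsilon$ times a Frobenius or $L^2$ norm, at a cost exponential in $1/\epsilon^2$ or a higher power. For an event of probability $p$, such an error is informative only if $\epsilon<\sqrt p$, so that the cost is exponential in $1/p$. Ours is polynomial in $1/p$. We do use eigendirections for a second result, Theorem 4. For an ellipsoid of fixed radius and a loss with bounded fourth moments, it attains an additive error of $\epsilon$ standard deviations with an exponent of order $\epsilon^{-1}\ln(2/\epsilon)$.

Section 2 states the problem. Section 3 proves the main result, and Section 4 treats ellipsoids. Section 5 applies the main result to benchmark tracking. Section 6 contains the lower bounds.

## 2. Problem description: one mean for all scenarios

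Let $\hat\nu$ be an estimate of $\nu$, and write $\Sigma=CC^T$, where $C$ has $n$ columns. We put (1) in the form

$$\ln r=\hat\nu+C(u+z),\qquad z\sim N(0,I_n). \tag{2}$$

The standardized estimation error $u$ belongs to a compact convex set $\mathcal U$ with

$$0\in\mathcal U,\qquad \|u\|\le\rho\ \text{ for all }u\in\mathcal U,$$

where $\rho>0$. We place the uncertainty set on $\nu$, for which the exact confidence regions are ellipsoids. In [LS02] it is placed on $e^\nu$.

A portfolio is a point $x$ of a compact convex set $\Xi\subseteq\Re^m$. Its loss $\ell(x,u+z)$ is convex in $x$, with a measurable subgradient $\ell'$. The dependence on the second argument is merely measurable. The robust problem is

$$\Phi^*:=\inf_{x\in\Xi}\Phi(x),\qquad \Phi(x):=\max_{u\in\mathcal U}g_x(u),\qquad g_x(u):=\mathbb E\,\ell(x,u+z). \tag{3}$$

We are given a number $M$ such that for all $x\in\Xi$ and $u\in\mathcal U$,

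$$\mathbb E\,\ell(x,u+z)^2\le M^2,\qquad \mathbb E\|\ell'(x,u+z)\|^2\le M^2,\qquad \operatorname{diam}\Xi\le M. \tag{4}$$

Our algorithms use real arithmetic. Drawing a normal or uniform variable, evaluating $\ell$ or $\ell'$, and projecting on $\Xi$ or $\mathcal U$ each count as one operation. Spectral decompositions have polynomial cost. All polynomials denoted by poly have absolute degree.

The scenario-wise model of [LS02] corresponds to $\mathbb E\max_u\ell(x,u+z)$, which can exceed $\Phi(x)$ by any factor. For example, let $n=1$ and $\mathcal U=[-1,1]$, and let the loss be the indicator that $u+z$ is within $p$ of an integer. The scenario-wise value is $1$, while $\Phi=O(p)$.

The difficulty in (3) is the maximization, since $g_x$ is not concave. The minimization is handled by the following standard argument, cf. [NJLS09, BTHKM15].

**Lemma 1.** *Let $\theta,\delta>0$. Suppose that for each $x\in\Xi$ we can draw $\hat u\in\mathcal U$ with $\mathbb E\,g_x(\hat u)\ge\theta\Phi(x)-\delta_0$. Then $R=\lceil M^4/\delta^2\rceil$ such draws yield $\hat x\in\Xi$ with $\theta\,\mathbb E\Phi(\hat x)\le\Phi^*+\delta_0+\delta$.*

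*Proof.* Start at any $x_1\in\Xi$. Given $x_t$, draw the corresponding $u_t$ and an independent $z_t$. Let $x_{t+1}$ be the projection of $x_t-R^{-1/2}\ell'(x_t,u_t+z_t)$ on $\Xi$. For any $x\in\Xi$, convexity and (4) give

$$\mathbb E\|x_{t+1}-x\|^2\le\mathbb E\|x_t-x\|^2-2R^{-1/2}\,\mathbb E[g_{x_t}(u_t)-g_x(u_t)]+M^2/R.$$

Summing over $t\le R$ and using $g_x(u_t)\le\Phi(x)$, we get

$$\frac1R\sum_t\big(\theta\,\mathbb E\Phi(x_t)-\delta_0\big)\le\Phi(x)+M^2/\sqrt R.$$

Since $\Phi$ is convex, we may take $\hat x=R^{-1}\sum_tx_t$. □

## 3. Change of measure to achieve a relative error guarantee

We first consider a measurable function $h:\Re^n\to[1,K]$, where $K\ge3$. Put

$$L:=\ln K,\qquad g(u):=\mathbb E\,h(u+z),\qquad \psi:=\ln g.$$

We split the noise into two independent halves. Let $q(\zeta)=\pi^{-n/2}e^{-\|\zeta\|^2}$ be the density of $N(0,I/2)$, and define

$$\phi(y):=\int h(y+\zeta)q(\zeta)\,d\zeta,\qquad P_u(dy):=\frac{\phi(y)\,q(y-u)}{g(u)}\,dy.$$

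Since $q*q$ is the standard normal density, $P_u$ is a probability measure. The gradient of $\psi$ at $u$ is estimated in two stages.

1. Draw $y$ from $P_u$.
2. Given $y$, draw $\zeta_1,\dots,\zeta_n$ independently from the density $h(y+\zeta)q(\zeta)/\phi(y)$, and return $\gamma:=\frac2n\sum_i\zeta_i$.

Both stages can be done exactly by rejection. In the first, draw $y-u$ and $\zeta$ from $q$, and accept $y$ with probability $h(y+\zeta)/K$. In the second, do the same with $y$ held fixed. The expected number of evaluations of $h$ is at most $(n+1)K$. It will be important that the second stage does not involve $u$.

The vector $\nabla\ln\phi$ is a Föllmer drift, and bounds on such drifts in terms of entropy are well known [Leh13, Eld18]. The version that we need is elementary.

**Lemma 2.** *For every $u$, the estimator satisfies $\mathbb E\gamma=\nabla\psi(u)$ and $\mathbb E\|\gamma\|^2\le16L$.*

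*Proof.* Differentiating the convolution $g=\phi*q$ in either factor gives

$$\nabla\psi(u)=\int\nabla\ln\phi(y)\,P_u(dy)=\int2(y-u)\,P_u(dy). \tag{5}$$

Let $\bar\zeta:=\mathbb E[\zeta_1\mid y]$. Differentiating $\phi=h*q$ gives $\nabla\ln\phi(y)=2\bar\zeta$, which proves the first claim.

The conditional density of $\zeta_1$ is at most $Kq$. By Jensen's inequality,

$$\mathbb E[\chi(\zeta_1)\mid y]\le L+\ln\int e^{\chi}q$$

for any function $\chi$ of at most quadratic growth. The choice $\chi(\zeta)=2\bar\zeta^T\zeta$ gives $2\|\bar\zeta\|^2\le L+\|\bar\zeta\|^2$. The choice $\chi(\zeta)=\|\zeta\|^2/2$ gives $\mathbb E[\|\zeta_1\|^2\mid y]\le2L+n\ln2$. Since $L\ge1$, it follows that

$$\mathbb E[\|\gamma\|^2\mid y]\le4L+\frac4n(2L+n)\le16L.\qquad\square$$

Let $u^*$ maximize $\psi$ on $\mathcal U$. The gradient at a suboptimal point $u$ need not point towards $u^*$. The next lemma finds another point $w$ where it does, and bounds the relative entropy KL incurred by sampling at $w$ in place of $u$. This bound is large only if the progress is large as well.

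**Lemma 3.** *Let $\epsilon>0$, and let $u\in\mathcal U$ satisfy $\psi(u)<\psi(u^*)-\epsilon$. There is a point $w=w(u)$, depending measurably on $u$, such that*

$$a(u):=\nabla\psi(w)^T(u^*-u)\ge\epsilon\qquad\text{and}\qquad \mathrm{KL}(P_w\|P_u)\le a(u)+4\rho^2.$$

*Proof.* Let $\chi(\lambda):=\psi(u+\lambda(u^*-u))$. Let $\lambda_0$ be the largest $\lambda\in[0,1]$ with $\chi(\lambda)\le\chi(0)$, so that $\lambda_0<1$. The mean value theorem on $[\lambda_0,1]$ gives a $\lambda$ with

$$\chi(\lambda)\ge\chi(0),\qquad\chi'(\lambda)\ge\epsilon.$$

These conditions are closed in $(u,\lambda)$. Hence the smallest $\lambda\in[0,1]$ that satisfies them is a measurable function of $u$. Take this $\lambda$ and put $w:=u+\lambda(u^*-u)$. Then $a(u)=\chi'(\lambda)\ge\epsilon$. Moreover,

$$\ln\frac{dP_w}{dP_u}(y)=2(y-w)^T(w-u)+\|w-u\|^2-\big(\psi(w)-\psi(u)\big).$$

Integrating against $P_w$ and using (5), we obtain

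$$\mathrm{KL}(P_w\|P_u)=\lambda a(u)+\|w-u\|^2-\big(\psi(w)-\psi(u)\big)\le a(u)+4\rho^2.\qquad\square$$

**Theorem 1.** *Let $\epsilon>0$, $\tau:=\epsilon/(16L)$ and $R:=\lceil32L\rho^2/\epsilon^2\rceil$. Let $u_0=0$, and let $u_{t+1}$ be the projection of $u_t+\tau\gamma_t$ on $\mathcal U$, where $\gamma_t$ is a fresh draw of the estimator at $u_t$. Then*

$$\mathbb P\Big(\max_{t\le R}g(u_t)\ge e^{-\epsilon}\max_{u\in\mathcal U}g(u)\Big)\ \ge\ \frac14\,K^{-32\rho^2/\epsilon-128\rho^4/\epsilon^2}.$$

*Proof.* Let $t^*$ be the first $t\le R$ with $\psi(u_t)\ge\psi(u^*)-\epsilon$, and let $t^*=\infty$ if there is none. As in lower bounds for large deviations [DE97], we compare the law $\mathbb P$ of the draws $(y_t,\gamma_t)_{t<R}$ with a guided law $\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, the point $y_t$ is drawn from $P_{w(u_t)}$ instead of $P_{u_t}$ as long as $t<t^*$. All other rules are unchanged. The guided process depends on $u^*$ and serves only for the analysis.

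Suppose that $t<t^*$. Under $\tilde{\mathbb P}$, the vector $\gamma_t$ is then a draw of the estimator at $w(u_t)$. Projection does not increase the distance to $u^*$, so Lemmas 2 and 3 give

$$\tilde{\mathbb E}\big[\|u_{t+1}-u^*\|^2\mid\text{past}\big]\le\|u_t-u^*\|^2-2\tau a(u_t)+16\tau^2L\le\|u_t-u^*\|^2-\tau a(u_t).$$

Put $N:=\min\{t^*,R\}$. Summing over $t<N$, and then using $a(u_t)\ge\epsilon$, we find

$$\tilde{\mathbb E}\sum_{t<N}a(u_t)\le\frac{\rho^2}{\tau}=\frac{16L\rho^2}{\epsilon},\qquad\tilde{\mathbb E}N\le\frac{16L\rho^2}{\epsilon^2}. \tag{6}$$

By Markov's inequality, $\tilde p:=\tilde{\mathbb P}(t^*\le R)\ge1/2$.

The law of $\gamma_t$ given $y_t$ is the same in both processes. The chain rule for relative entropy, Lemma 3 and (6) therefore yield

$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)=\tilde{\mathbb E}\sum_{t<N}\mathrm{KL}(P_{w(u_t)}\|P_{u_t})\le\frac{16L\rho^2}{\epsilon}+\frac{64L\rho^4}{\epsilon^2}.$$

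Let $p:=\mathbb P(t^*\le R)$. Relative entropy does not increase if we record only whether $t^*\le R$. Hence

$$\mathrm{KL}(\tilde{\mathbb P}\|\mathbb P)\ge\tilde p\ln\frac{\tilde p}{p}+(1-\tilde p)\ln\frac{1-\tilde p}{1-p}\ge\frac12\ln\frac1p-\ln2.$$

The two bounds together prove the theorem. □

We can now state the main result.

**Theorem 2.** *Assume (4) and $\ell\ge0$. Let $0<\epsilon,\alpha\le1/2$ and $0<\delta\le M$. There are randomized algorithms for the following tasks.*

*(a) Given $x\in\Xi$, find $\hat u\in\mathcal U$ such that $g_x(\hat u)\ge(1-\epsilon)\Phi(x)-\delta$ with probability at least $1-\alpha$.*

*(b) Find $\hat x\in\Xi$ such that $(1-\epsilon)\,\mathbb E\Phi(\hat x)\le\Phi^*+\delta$.*

*Their expected running time is at most*

$$\mathrm{poly}\big(n,m,1/\epsilon,\ln(1/\alpha)\big)\cdot(2M/\delta)^{O(1+\rho^4/\epsilon^2)}.$$

*Part (a) uses only the first bound in (4), and no convexity in $x$. In part (b) the bound is multiplied by $\lceil M\rceil^2$ if $\delta>1$.*

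*Proof.* (a) Define

$$h:=1+\frac1\delta\min\{\ell(x,\cdot),M^2/\delta\},\qquad K:=(2M/\delta)^2.$$

Then $1\le h\le K$. The truncation removes at most $\delta\ell^2/M^2$ from $\ell$, and hence at most $\delta$ from its expectation. Therefore

$$g_x(u)\le\delta g(u)\le g_x(u)+\delta\quad\text{for all }u\in\mathcal U. \tag{7}$$

Apply Theorem 1 with $\epsilon/2$, and make

$$\big\lceil4K^{64\rho^2/\epsilon+512\rho^4/\epsilon^2}\ln(2/\alpha)\big\rceil$$

independent runs. With probability at least $1-\alpha/2$, some visited point has $g\ge(1-\epsilon/2)\max_{\mathcal U}g$.

Let $J$ be the number of visited points. By Hoeffding's inequality, $O(K^2\epsilon^{-2}\ln(J/\alpha))$ samples per point estimate all their values within relative error $\epsilon/4$, with probability at least $1-\alpha/2$. The point $\hat u$ with the largest estimate then satisfies $g(\hat u)\ge(1-\epsilon)\max_{\mathcal U}g$. The guarantee follows from (7). The time bound follows because $\rho^2/\epsilon\le1+\rho^4/\epsilon^2$.

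(b) Use (a) with absolute error $\delta/3$ and failure probability $\delta/(3M)$. Since $0\le g_x\le M$, this gives $\mathbb E\,g_x(\hat u)\ge(1-\epsilon)\Phi(x)-2\delta/3$. Apply Lemma 1 with $\delta/3$. It makes $\lceil9M^4/\delta^2\rceil$ calls, which is within the stated bound. □

The case $\delta>1$ is a matter of units, and in the abstract and introduction it is understood that $\delta\le\min\{1,M\}$.

## 4. Semidefinite programs to achieve a better rate on ellipsoids

A quadratic function can be maximized efficiently on an ellipsoid. We exploit this to reduce the exponent $1/\epsilon^2$ to nearly $1/\epsilon$, at the price of an additive error.

Let $B$ be the unit ball in $\Re^n$. We equip the symmetric matrices with the trace inner product and the Frobenius norm $\|\cdot\|_F$; the operator norm is $\|\cdot\|$. Consider a function $f\in C^3(B)$ and a known positive semidefinite quadratic form $Q$ on the symmetric matrices. We assume that for all $w\in B$, $c\in\Re^n$ and symmetric $Y$,

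$$\langle\nabla^3f(w)[c],Y\rangle^2\le\|c\|^2Q(Y),\qquad\operatorname{tr}Q\le\beta^2,\qquad\|\nabla f(w)\|,\|\nabla^2f(w)\|\le\Gamma. \tag{8}$$

Here $\beta,\Gamma>0$, and $\nabla^3f(w)[c]$ is the derivative of the Hessian in the direction $c$.

Fix $\eta>0$, and put $k:=\lceil\beta/\eta\rceil$ and $\sigma:=\eta\sqrt k$. Suppose for now that $n>2k$. Write $Q(Y)=\sum_i\kappa_i^2\langle B_i,Y\rangle^2$, with $\kappa_i\ge0$ and an orthonormal basis $(B_i)$. The matrix $A:=\sum_i\kappa_i^2B_i^2$ has trace at most $k\sigma^2$. Let $V$ be spanned by its $k$ leading eigenvectors, let $W:=V^\perp$, and let $\Pi$ be the projector on $W$. Then

$$\Pi A\Pi\preceq\sigma^2I. \tag{9}$$

Put $t_i:=\min\{\kappa_i,\sigma\}$. Let $Z(b)$ be the matrix with columns $t_i\Pi B_i\Pi b$, and define

$$|b|_*:=\|Z(b)\|,\qquad\Omega(b):=\Big(\sum_it_i^2(b^TB_ib)^2\Big)^{1/2}.$$

Thus $|\cdot|_*$ is a seminorm with $|b|_*\le\sigma\|b\|$. For $b\in W$ we have $\Omega(b)=\|Z(b)^Tb\|\le\|b\|\,|b|_*$.

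**Lemma 4.** *If $v\in V\cap B$ and $w,w+b\in B\cap(v+W)$, then*

$$\big|f(w+b)-f(w)-\nabla f(w)^Tb-\tfrac12b^T\nabla^2f(v)b\big|\le\Omega(b).$$

*Proof.* Let $c\in W$ with $\|c\|\le1$, let $\bar w\in B$, and write $X:=\nabla^3f(\bar w)[c]=\sum_iX_iB_i$. By (8), $X_i=0$ whenever $\kappa_i=0$, and the other terms satisfy $\sum_iX_i^2/\kappa_i^2\le1$.

Since $\nabla^3f$ is a symmetric tensor, (8) with $Y=(ce_j^T+e_jc^T)/2$ gives $\|Xe_j\|^2\le\sum_i\kappa_i^2(e_j^TB_ic)^2$. Summing over the unit vectors $e_j$, we get $\|X\|_F^2\le c^TAc\le\sigma^2$. Hence $\sum_iX_i^2/t_i^2\le2$, and Cauchy–Schwarz gives $|b^TXb|\le\sqrt2\,\Omega(b)$.

Every $w'\in B\cap(v+W)$ has $\|w'-v\|\le1$. Integrating from $v$ to $w'$, we obtain $|b^T(\nabla^2f(w')-\nabla^2f(v))b|\le\sqrt2\,\Omega(b)$. Taylor's formula completes the proof. □

We shall use the noncommutative Khintchine inequality [Buc01]. If $X$ is a linear combination of fixed symmetric matrices with independent standard normal coefficients, then $\mathbb E\operatorname{tr}X^{2p}\le(2p)^p\operatorname{tr}[(\mathbb EX^2)^p]$ for all integers $p\ge1$. The shift argument below comes from the proof of the dual Sudakov inequality [LT91].

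**Lemma 5.** *(a) Let $p:=\lceil\ln2k\rceil$ and $\xi\sim N(0,I/(2epk))$. For every $w\in B$ we have $\mathbb P(|\xi-w|_*\le\eta)\ge\frac12e^{-epk}$.*

*(b) Every $k$-dimensional subspace of $W$ contains a unit vector $b$ with $\Omega(b)\le2\eta$.*

*Proof.* (a) For standard normal $z$, we have $\mathbb EZ(z)Z(z)^T\preceq\Pi A\Pi\preceq\sigma^2I$. Also, for any vector $a$,

$$\mathbb E\|Z(z)a\|^2=\Big\|\Pi\Big(\sum_ia_it_iB_i\Big)\Pi\Big\|_F^2\le\sigma^2\|a\|^2.$$

So both $\mathbb EZZ^T$ and $\mathbb EZ^TZ$ have norm at most $\sigma^2$, and their common trace is at most $k\sigma^2$. The Khintchine inequality for the symmetric matrix with off-diagonal blocks $Z(z)$ and $Z(z)^T$ gives $\mathbb E|z|_*^{2p}\le k(2p\sigma^2)^p$. By Markov's inequality, $\mathbb P(|\xi|_*>\eta)\le ke^{-p}\le1/2$.

For a set $S=-S$ and any vector $d$,

$$\mathbb P(z\in S+d)=e^{-\|d\|^2/2}\,\mathbb E[1_S(z)\cosh(d^Tz)]\ge e^{-\|d\|^2/2}\,\mathbb P(z\in S).$$

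The claim follows with $d=\sqrt{2epk}\,w$.

(b) Let $\Pi'$ be the projector on the subspace, and let $b$ be uniform on its unit sphere. Then

$$\mathbb E\,\Omega(b)^2=\frac{\sum_it_i^2\langle B_i,\Pi'\rangle^2+2\sum_it_i^2\|\Pi'B_i\Pi'\|_F^2}{k(k+2)}\le\frac{k\sigma^2+2\operatorname{tr}(\Pi'A\Pi')}{k^2}\le3\eta^2,$$

by $t_i\le\min\{\kappa_i,\sigma\}$ and (9). □

**Theorem 3.** *Assume (8), and suppose that $f$, $\nabla f$ and $\nabla^2f$ can be evaluated with error at most $\eta$ in norm. For $0<\alpha\le1/2$, a point of $B$ with $f\ge\max_Bf-30\eta$ can be found with probability at least $1-\alpha$, using $\mathrm{poly}(n)\ln(1/\alpha)(2k+\Gamma/\eta)^{O(k)}$ evaluations and operations.*

*Proof.* If $n\le2k$, a grid search suffices. Let $n>2k$. For a subspace $E$ of dimension at most $k+1$, let $\mathcal G(E)$ consist of the points of $E\cap B$ whose coordinates in a fixed orthonormal basis are multiples of $\eta/(\Gamma\sqrt{k+1})$. Rounding the $E$-coordinates of a point of $B$ towards zero keeps it in $B$ and changes $f$ by at most $\eta$.

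*The algorithm.* For each $v\in\mathcal G(V)$, obtain a symmetric estimate $H$ of $\nabla^2f(v)$. Let $E\subseteq W$ be spanned by the $k+1$ leading eigenvectors of $\Pi H\Pi$ on $W$. Let $\lambda$ be the positive part of the smallest of these $k+1$ eigenvalues. For each $v'\in\mathcal G(E)$, consider

$$D:=B\cap\big(v+v'+(W\cap E^\perp)\big).$$

If $D$ is nonempty, do the following for $\lceil2e^{epk}\ln(1/\alpha)\rceil$ independent draws of $\xi$.

1. Find $c\in D$ that minimizes $|c-\xi|_*$ up to $\eta$. Obtain an estimate $d$ of $\nabla f(c)$.
2. Find $\hat w\in D$ that maximizes, up to $\eta$,
$$\Theta(w):=f(c)+d^T(w-c)+\tfrac12(w-c)^TH(w-c)+\tfrac\lambda2(1-\|w\|^2)-2|w-c|_*.$$
3. List the points $\hat w-v'+v''$, $v''\in\mathcal G(E)$, that lie in $B$.

Return the listed point with the largest estimated value.

The constant $f(c)$ is not needed in step 2. By the choice of $\lambda$, the function $\Theta$ is concave on $D$. Steps 1 and 2 are thus semidefinite programs. Their objectives have Lipschitz constant $O(\Gamma+\sigma)$ on the Euclidean ball $D$, so that even the subgradient method solves them within the stated time. The grids and the number of draws also obey that bound.

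*The guarantee.* Put $f^*:=\max_Bf$ and $\hat f(w):=f(w)+\frac\lambda2(1-\|w\|^2)$. Lemma 4 and $\|w-c\|\le2$ show that

$$\hat f(w)-4|w-c|_*-4\eta\le\Theta(w)\le\hat f(w)+4\eta\quad\text{for }w\in D. \tag{10}$$

Take a maximizer of $f$. Round its $V$-coordinates to obtain $v$, and then its $E$-coordinates to obtain $v'$. The resulting point $w^\circ$ lies in the corresponding $D$, and $f(w^\circ)\ge f^*-2\eta$. By Lemma 5(a), with probability at least $1-\alpha$ one of the draws has $|\xi-w^\circ|_*\le\eta$. For this draw $|w^\circ-c|_*\le3\eta$, and (10) gives

$$\hat f(\hat w)\ge\Theta(w^\circ)-5\eta\ge f(w^\circ)-21\eta\ge f^*-23\eta.$$

It remains to pass from $\hat f$ to $f$. They coincide if $\lambda=0$. Otherwise, Lemma 5(b) gives a unit vector $b\in E$ with $b\perp\hat w$ and $\Omega(b)\le2\eta$. It satisfies $b^T\nabla^2f(v)b\ge\lambda-\eta$. With $t^2=1-\|\hat w\|^2$, both points $\hat w\pm tb$ lie in $B$, and Lemma 4 gives

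$$\tfrac12\big(f(\hat w+tb)+f(\hat w-tb)\big)\ge\hat f(\hat w)-3\eta.$$

In either case, some point of $B\cap(\hat w+E)$ has value at least $f^*-26\eta$. Rounding it to a listed point costs $\eta$, and the final selection costs $2\eta$. □

**Theorem 4.** *Let $\mathcal U=\{Fw\mid w\in B\}$, where $F\in\Re^{n\times n}$ and $\|F\|\le\rho$. Assume (4), and that for some given $0<s\le M$,*

$$\mathbb E\,\ell(x,u+z)^4\le M^4,\qquad\operatorname{Var}\ell(x,z)\le s^2\qquad\text{for all }x\in\Xi,\ u\in\mathcal U.$$

*The loss may have either sign. Let $0<\epsilon,\alpha\le1/2$ and $k:=\lceil150\rho^3e^{2\rho^2}/\epsilon\rceil$. In time $\mathrm{poly}(n,m,M,M/s,\ln(1/\alpha))\cdot(2k/\epsilon)^{O(k)}$ one can*

*(a) given $x$, find $\hat u\in\mathcal U$ such that $g_x(\hat u)\ge\Phi(x)-\epsilon s$ with probability at least $1-\alpha$;*

*(b) find $\hat x\in\Xi$ such that $\mathbb E\Phi(\hat x)\le\Phi^*+\epsilon s$.*

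*Proof.* (a) We verify (8) for $f(w):=g_x(Fw)$. Let $h:=\ell(x,\cdot)$, and let $y,y',y''$ be independent with density $q$. Define

$$\Lambda_w(y):=\frac{q(y-Fw)}{q(y)},\qquad\Psi(y):=F^T(4yy^T-2I)F,\qquad S(y):=\mathbb E_{y'}[h(y+y')\Psi(y')].$$

We have $f(w+w')=\mathbb E[h(y+y')\Lambda_w(y)\Lambda_{w'}(y')]$. Differentiating twice at $w'=0$ gives

$$\nabla^2f(w)=\mathbb E[S(y)\Lambda_w(y)]. \tag{11}$$

Next, $\mathbb E\Psi=0$ and $\mathbb E\langle\Psi,Y\rangle^2=8\|FYF^T\|_F^2\le8\rho^4\|Y\|_F^2$. By Cauchy–Schwarz, $\|S(y)\|_F^2\le8\rho^4\,\mathbb E_{y'}(h(y+y')-f(0))^2$. Hence the form $Q_0(Y):=\mathbb E\langle S(y),Y\rangle^2$ has trace at most $8\rho^4s^2$.

From $\mathbb E\Lambda_w\Lambda_{w'}=\exp(2w^TF^TFw')$ we obtain, for $w\in B$,

$$\mathbb E\Lambda_w^2\le e^{2\rho^2},\qquad\mathbb E(c^T\nabla_w\Lambda_w)^2\le(2\rho^2+4\rho^4)e^{2\rho^2}\|c\|^2\le2\rho^2e^{4\rho^2}\|c\|^2.$$

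Differentiating (11) and using Cauchy–Schwarz, we get

$$\langle\nabla^3f(w)[c],Y\rangle^2\le2\rho^2e^{4\rho^2}\|c\|^2Q_0(Y).$$

The same estimates bound the gradient and the Hessian by $\Gamma:=3(\rho+\rho^2)e^{2\rho^2}s$.

The matrix of $Q_0$ is the expectation of $h(y+y')h(y+y'')\,\Psi(y')\otimes\Psi(y'')$. Each entry has second moment $O(\rho^8M^4)$. To see this, apply Cauchy–Schwarz after grouping $h(y+y')$ with the independent factor $\Psi(y'')$, and $h(y+y'')$ with $\Psi(y')$.

Medians of sample means therefore estimate $Q_0$ within $\omega:=\rho^4s^2/(2n^2)$ in operator norm, in polynomial time. Add $\omega$ times the identity to the symmetrized estimate. The result dominates $Q_0$ and has trace at most $9\rho^4s^2$. Multiplying by $2\rho^2e^{4\rho^2}$, we obtain (8) with $\beta=5\rho^3e^{2\rho^2}s$.

Apply Theorem 3 with $\eta=\epsilon s/30$, and note that $\Gamma/\eta=O(k/\epsilon)$. The required values of $f$, $\nabla f$ and $\nabla^2f$ are the expectations of $h(Fw+z)$ times $1$, $F^Tz$ and $F^T(zz^T-I)F$ respectively. They are again estimated by medians of means, with a union bound over all calls.

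(b) Use (a) with $\epsilon/3$ and failure probability $\epsilon s/(6M)$. Since $|g_x|\le M$, Lemma 1 applies with $\theta=1$, $\delta_0=2\epsilon s/3$ and $\delta=\epsilon s/3$. □

## 5. Illustration: benchmark tracking

We return to the application of [LS02]. An index with return $c^Tr$ is to be tracked with $m$ instruments. Their returns form a vector $r'$, which may be any function of $r$ that we can evaluate. A call or put on a stock or a basket has $r_i'=\max\{0,b_i+a_i^Tr\}$. The budget and position limits are contained in $\Xi$, and the loss is

$$\ell=(c^Tr-x^Tr')^2.$$

Suppose that $\Sigma$ is nonsingular and that $\hat\nu$ is the mean of $T$ independent observations. The true error $u$ then has law $N(0,I/T)$. By Gaussian concentration, the ball $\mathcal U$ of radius

$$\rho=(\sqrt n+2.5)/\sqrt T \tag{12}$$

contains it with probability at least $0.95$. If $T\ge n$, then $\rho\le3.5$, whatever the number of underlyings.

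**Corollary 1.** *Let $T\ge n$, and let $\mathcal U$ be the ball of radius (12). Suppose that for some $J\ge1$ we have $\|x\|\le J$ on $\Xi$, and that $\mathbb E(c^Tr)^4$ and $\mathbb E\|r'\|^4$ are at most $J^4$ for every $u\in\mathcal U$. For each fixed $\epsilon>0$, a portfolio with*

$$\mathbb E\Phi(\hat x)\le(1+\epsilon)\Phi^*+\delta,\qquad0<\delta\le1,$$

*can be found in expected time polynomial in $n$, $m$, $J$ and $1/\delta$.*

*Proof.* The tracking error has $L^4$ norm at most $2J^2$. Hence (4) holds with $M=4J^4$. Apply Theorem 2(b) with $\min\{\epsilon,1\}/2$ and $\delta/2$. □

If every feasible portfolio leaves a mean squared tracking error of at least $\sigma_0^2$, the choice $\delta\le\epsilon\sigma_0^2$ makes the guarantee purely relative. No moneyness configurations are listed.

Theorem 2(a) also covers shortfall probabilities. For a given portfolio, let $\ell$ be the indicator of any event, and let $p$ be a lower bound on its worst case probability. With $M=1$ and $\delta=\epsilon p$, we find a mean that attains this probability up to a factor $1-2\epsilon$. For fixed $\rho$ and $\epsilon$, the time is polynomial in $n$ and $1/p$.

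## 6. Complexity study

We now show that the superpolynomial dependence on $1/\epsilon$ is unavoidable, already for a fixed portfolio. The lower bounds concern ordinary randomized algorithms, which receive the loss in explicit form and succeed with probability $2/3$.

The randomized gap exponential time hypothesis, Gap-ETH [Din16, MR17], concerns 3-SAT formulas with linearly many clauses. It asserts that exponential time is needed to distinguish satisfiable formulas from those where some fixed fraction of the clauses must fail.

For a graph on $n$ vertices with adjacency matrix $A$, put

$$v(A):=\max_{\omega\in\{-1,1\}^n}\frac{-\omega^TA\omega}{n}=\frac{4\,(\text{maximum cut})-2\,(\text{number of edges})}{n}.$$

By the linear-size reductions of [PY91], Gap-ETH yields constants $b\ge1$, $0<\Delta\le1$ and $c_0>0$ with the following property: for graphs of degree at most $b$, the value $v(A)$ cannot be estimated within $\Delta$ in time $O(e^{c_0n})$.

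### 6.1. Boxes.

**Theorem 5.** *Assume Gap-ETH. There is a constant $c>0$ such that for all fixed $\rho>0$ and $0<\epsilon\le c\min\{1,\rho^2\}$, the task of Theorem 2(a) cannot be performed for boxes in time $\mathrm{poly}(n)(2M/\delta)^{c\rho^4/\epsilon^2}$.*

*Proof.* Take

$$\mathcal U=\big[-\rho/\sqrt n,\ \rho/\sqrt n\big]^n,\qquad\ell(z)=\exp(-a\,z^TAz),\qquad a:=\frac{10\epsilon}{\Delta\rho^2},\qquad\delta:=\epsilon.$$

For small $c$ we have $a\le\Delta/(16b^2)$ and $\epsilon\le1/4$. The diagonal of $A$ vanishes, so $-u^TAu$ attains its maximum on $\mathcal U$ at a vertex. This maximum is $\rho^2v(A)$. The expected loss is

$$g(u)=\det(I+2aA)^{-1/2}\exp\big(-a\,u^TA(I+2aA)^{-1}u\big). \tag{13}$$

Since $\|A\|\le b$, it follows that

$$\big|\ln g(u)-\ln g(0)+a\,u^TAu\big|\le4a^2b^2\rho^2\le2.5\,\epsilon\quad\text{on }\mathcal U.$$

By Jensen's inequality, $g(0)\ge1$. The point $\hat u$ of Theorem 2(a) thus has $g(\hat u)\ge(1-2\epsilon)\max g\ge e^{-4\epsilon}\max g$. Consequently,

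$$0\le v(A)+\hat u^TA\hat u/\rho^2\le9\epsilon/(a\rho^2)<\Delta,$$

so $\hat u$ determines $v(A)$ within $\Delta$.

To bound $M$, use (13) with $2a$ in place of $a$. We have $\operatorname{tr}A=0$, $\operatorname{tr}A^2\le bn$, and $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$. Hence $\mathbb E\,\ell(u+z)^2\le\exp(8a^2bn+4ab\rho^2)$. For fixed $\rho$ and $\epsilon$ we may therefore take

$$\ln(2M/\delta)=\frac{400\,b\,\epsilon^2}{\Delta^2\rho^4}\,n+O(1).$$

The assumed running time becomes $\mathrm{poly}(n)\exp(400bcn/\Delta^2)$. This contradicts Gap-ETH if $400bc<c_0\Delta^2$. □

### 6.2. Ellipsoids.

Here the hard instances are portfolios of plain calls. For a polynomial $p(u)=\sum_j\langle T_j,u^{\otimes j}\rangle$ with symmetric tensors $T_j$, write $\|p\|^2:=\sum_{j\ge1}\|T_j\|_F^2$.

**Lemma 6.** *Let $p$ have degree at most four on $\Re^n$, and polynomially bounded coefficients. In polynomial time one can construct a market (2), possibly with singular $\Sigma$, and a portfolio of cash and long and short calls on single stocks, whose loss $h$ has the following properties. Its standard deviation at $u=0$ is at most $5\|p\|+1$. For $\|u\|\le1$, its fourth moment is polynomially bounded and $|\mathbb E\,h(u+z)-p(u)|\le2/n$.*

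*Proof.* By polarization, $p(u)=p(0)+\sum_ic_i(a_i^Tu)^{j_i}$, with polynomially many unit vectors $a_i$ and polynomially bounded $c_i$. With the monic Hermite polynomials $\mathrm{He}_j$, put

$$h_0(z):=p(0)+\sum_ic_i\,\mathrm{He}_{j_i}(a_i^Tz).$$

Then $\mathbb E\,h_0(u+z)=p(u)$ and $\operatorname{Var}h_0(z)=\sum_{j\ge1}j!\,\|T_j\|_F^2\le24\|p\|^2$.

Let stock $i$ have log return $a_i^T(u+z)$. Interpolate $r\mapsto\mathrm{He}_{j_i}(\ln r)$ linearly on $[1/J,J]$ with mesh $J^{-3}$, and extend it by constants. The result is a payoff of cash and calls. Its $L^8$ error at $u=0$ is $O(1/J)$: the derivative on the interval is $O(J\ln^3J)$, and the normal tail beyond $\ln J$ decays faster than any power of $J$.

A polynomially large $J$ thus gives a loss $h$ with $\|h-h_0\|_{L^8}\le1/n$. For $\|u\|\le1$, the likelihood ratio of $N(u,I)$ to $N(0,I)$ has $L^2$ norm at most $\sqrt e$. The remaining claims follow by Cauchy–Schwarz. □

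We also use the following *spiked tensor hypothesis*. Let $G$ be an $n\times n\times n$ array of independent standard normal variables, and let $\omega$ be uniform on $\{\pm n^{-1/2}\}^n$. For each $a<1$ there is a sequence $\lambda_n$ with $\lambda_n/\sqrt n\to\infty$ and $\lambda_n\le n$, such that no test running in time $\exp(O(n^a))$ distinguishes $G$ from $G+\lambda_n\omega^{\otimes3}$ with vanishing error. This is unproved. It is the endpoint of the tradeoff conjectured by Wein et al. [WEM19].

**Theorem 6.** *Consider the task of Theorem 4(a) for $\mathcal U=B$ and portfolios of cash and calls. Let poly denote a polynomial in $n$, $M$, $M/s$ and the size of the portfolio.*

*(a) Under Gap-ETH, the task cannot be performed in time $\mathrm{poly}\cdot\exp(o(\epsilon^{-2/3}))$.*

*(b) Under the spiked tensor hypothesis, it cannot be performed in time $\mathrm{poly}\cdot\exp(O(\epsilon^{-a}))$ for any $0<a<1$.*

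*Proof.* (a) With $A$ as above and $J:=2b^2/\Delta$, let

$$p(u):=-u^TAu-\frac Jn\sum_i(nu_i^2-1)^2.$$

For $u\in B$, let $\omega\in\{-1,1\}^n$ be a vector of signs of $u$, and put $t:=\|u-\omega/\sqrt n\|$. Since $|\sqrt n\,u_i-\omega_i|\le|nu_i^2-1|$, we have

$$p(u)\le v(A)+2bt-Jt^2\le v(A)+\Delta/2.$$

Also $\max_Bp\ge v(A)$. Lemma 6 gives a portfolio for which we may take $s$ of order $n^{3/2}$. With $\epsilon=\Delta/(4s)$, the number $p(\hat u)$ estimates $v(A)$ within $\Delta$ for large $n$. The assumed running time is $e^{o(n)}$, a contradiction.

(b) Given the array $Y$, let $p(u):=\langle Y,u^{\otimes3}\rangle$. With probability tending to one, $\|p\|=O(n^{3/2})$ in both cases. Furthermore, $\max_Bp=O(\sqrt n)$ without the spike, by a union bound over a net of the sphere, and $\max_Bp\ge\lambda_n/2$ with it.

Apply Lemma 6 and take $\epsilon=1/n$. Repeat the algorithm $n$ times and keep the point where $p$ is largest. This estimates $\max_Bp$ within $O(\sqrt n)$, and so separates the two cases in time $\exp(O(n^a))$. □

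## 7. Discussion

For Gaussian log returns with known covariance, a nonnegative convex loss can be protected against a single unknown mean, to any fixed relative accuracy and for any fixed radius, in time polynomial in the dimensions and in $M/\delta$. Under Gap-ETH, the order of the exponent is settled for the maximization over general convex sets when $\epsilon$ is small. For ellipsoids the dependence on $\epsilon$ is better, and its near optimality rests on the spiked tensor hypothesis.

The results also reach part of the multi period problem raised in [LS02]. Over $H$ periods with a common unknown mean, stack the noise vectors and replace $\mathcal U$ by $\{(u,\dots,u)\mid u\in\mathcal U\}$, which has radius $\rho\sqrt H$. Intermediate option prices may be any functions of the path that we can evaluate. Theorem 2 then applies if $x$ weights a given list of trading rules and the loss meets its assumptions. It does not optimize over all adaptive strategies.

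These are complexity results. The constants in the exponents are large, and we report no numerical experiments. Two questions remain open: whether ellipsoids admit a relative error scheme with exponent nearly linear in $1/\epsilon$, and whether Theorem 2 extends to an uncertain covariance matrix.
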